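# Ekeland's Principle and Completeness of (LB)-Spaces: A Dichotomy for Steps with Separable Bidual

Claude

*Autonomous unpublished manuscript*

The vectorial Ekeland principle of Eshghinezhad and Fakhar holds throughout a locally convex space exactly when the space is locally complete. We ask when it forces an (LB)-space to be complete. With no restriction on the steps this is Grothendieck's problem, recently answered in the negative. We describe the completion of a locally complete (LB)-space and deduce that the space is complete whenever its steps $E_n$ have quasi-reflexive quotients $E_n''/E_n$. For a Banach space $X$ with separable bidual, we prove that all locally complete (LB)-spaces whose steps are quotients of $\ell_2(X)$ are complete if and only if $X''/X$ is reflexive. If it is not, one of these spaces carries no sequentially complete Hausdorff vector topology with the same bounded sets.

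## 1. Introduction and Preliminaries

Ekeland's variational principle [1] characterizes completeness of metric spaces, as Weston [2] and Sullivan [3] showed. In locally convex spaces, Hamel [4] proved the principle under sequential completeness, and Qiu [5, 6] found that local completeness suffices. Eshghinezhad and Fakhar [7] extended Qiu's results to vector-valued bifunctions.

Local completeness depends only on the bounded sets. The familiar spaces that separate it from sequential completeness, such as $c_0$ with its weak topology, become complete after a change of topology that keeps these sets. Two questions therefore arise. When does the principle of [7] force completeness? When it does not, can sequential completeness at least be restored by such a change of topology?

We study both questions for (LB)-spaces. Here the first is the problem, attributed to Grothendieck, of whether regular (equivalently, locally complete) spaces are complete; see [8, Problem 13.8.6] and [9, Section 1]. The answer is classically positive for reflexive steps. It is also positive for spaces of Moscatelli type, by work of Bonet, Dierolf and Kuß (see [9]), and for (LF)-spaces with Montel steps [10]. Recently, regular (LB)-spaces that are not sequentially complete were constructed in [11, 12]. The steps in [12] are copies of $\ell_1$.

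Our aim is to find the property of the steps that separates the two answers. We show that a locally complete (LB)-space is complete if and only if an auxiliary inductive limit, formed from quotients of the spaces $E_n''/E_n$, is Hausdorff. This gives a positive answer when these spaces are quasi-reflexive. Conversely, from every Banach space $X$ with $X''$ separable and $X''/X$ not quasi-reflexive, we build a counterexample. For this counterexample the second question also has a negative answer. Section 4 combines the two results into equivalences.

We now fix notation. All spaces are real. A *disc* is a bounded absolutely convex set $B$, and $E_B$ denotes its span with the Minkowski functional $p_B$. Local convergence, and the local Cauchy property, refer to some $E_B$. A set is *locally closed* if it contains the limits of its locally convergent sequences. A Hausdorff locally convex space is *locally complete* if its locally Cauchy sequences converge locally. Equivalently, $E_B$ is complete for every closed disc $B$; equivalently, each bounded set lies in a disc $B$ with $E_B$ complete [8, Section 5.1].

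Let $Y$ be a Hausdorff locally convex space ordered by a closed convex cone $C\ne Y$, and let $e\in\operatorname{int}C$. For a locally closed set $D\subset E$ and $f:D\times D\to Y$, the assumptions of [7] are the following, for all $x,y,z\in D$ and $r\in\mathbb R$:

- (A1) $f(x,x)=0$;
- (A2) $f(z,x)\le_C f(z,y)+f(y,x)$;
- (A3) $f(x,\cdot)$ has a lower bound in $Y$;
- (A4) $\{v\in D:f(x,v)\le_C re\}$ is locally closed.

**Definition 1.1.** A Hausdorff locally convex space $E$ has the *Ekeland property* if the following holds. For all such data, every generating family of seminorms $\{p_\lambda\}$, all numbers $\alpha_\lambda>0$ and $\varepsilon>0$, and every $x_0\in D$, there is $z\in D$ such that

- (i) $f(x_0,z)+\varepsilon\alpha_\lambda p_\lambda(z-x_0)e\le_C0$ for all $\lambda$;
- (ii) for each $x\in D\setminus\{z\}$, some $\mu$ satisfies $f(z,x)+\varepsilon\alpha_\mu p_\mu(x-z)e\not\le_C0$.

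A *chain* is a sequence $E_1\subset E_2\subset\cdots$ of Banach spaces, called *steps*, with continuous inclusions. After rescaling the norms, we always assume that the inclusions are contractive. Write $B_n$ and $B_n''$ for the closed unit balls of $E_n$ and $E_n''$. The space $\operatorname{ind}E_n$ is $\bigcup E_n$ with the base of zero neighborhoods
$$U_\varepsilon=\bigcup_N\sum_{n\le N}\varepsilon_nB_n,\qquad \varepsilon=(\varepsilon_n),\quad\varepsilon_n>0.\tag{1.1}$$
This is the finest vector topology making all inclusions continuous. It need not be Hausdorff; if it is, we speak of an *(LB)-space*. A set of linear functionals on it is equicontinuous exactly when it is uniformly bounded on each $B_n$.

For a Banach space $X$ put
$$R(X)=X''/X.$$
An operator $T:X\to V$ induces, through $T''$, an operator $R(T):R(X)\to R(V)$. The space $X$ is *quasi-reflexive* if $\dim R(X)<\infty$. For a closed subspace $L\subset X$, let $\pi_L:X\to X/L$ be the quotient map. In statements of results, quotients are understood up to isomorphism. The next facts are standard.

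**Lemma 1.2.**

- (i) *If $T$ is onto, so is $R(T)$. Hence quotients of quasi-reflexive spaces are quasi-reflexive.*
- (ii) *$R$ commutes with finite and countable $\ell_2$-sums.*
- (iii) *$\ker R(\pi_L)=(X+L^{\perp\perp})/X$. In particular, $X+L^{\perp\perp}$ is closed.*
- (iv) (Helly) *Given $z\in X''$ and a finite subset of $X'$, some $x\in X$ with $\|x\|\le2\|z\|$ agrees with $z$ on that subset.*

We also use two classical theorems.

**Theorem 1.3** (see [1]). *Let $\phi$ be a real lower semicontinuous function, bounded below, on a complete metric space. For every $x_0$ and $\varepsilon>0$ there is $z$ with $\phi(z)+\varepsilon d(z,x_0)\le\phi(x_0)$ and $\phi(x)+\varepsilon d(x,z)>\phi(z)$ for all $x\neq z$.*

**Theorem 1.4** (Grothendieck; see [13, Chapter 5]). *A linear map with closed graph from a Banach space into an (LB)-space is continuous.*

## 2. Ekeland's Principle and the Completion of an (LB)-Space

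The first result is not claimed as new. Its sufficiency part is contained in [7, Theorem 2.1], and its necessity part follows the argument of [2, 3]. We include a short proof.

**Theorem 2.1.** *A Hausdorff locally convex space has the Ekeland property if and only if it is locally complete.*

*Proof.* Let $E$ be locally complete. The set $S=\bigcap_\lambda\{\alpha_\lambda p_\lambda\le1\}$ is a closed disc, with $p_S=\sup_\lambda\alpha_\lambda p_\lambda$. Hence $D_0=D\cap(x_0+E_S)$ is complete for the metric $p_S(x-y)$.

The Gerstewitz function $\xi(y)=\inf\{r:y\le_Cre\}$ is finite, monotone and subadditive, and $\xi(y)\le r$ means $y\le_Cre$ [7, Lemma 1.2]. Thus $\phi=\xi\circ f(x_0,\cdot)$ is lower semicontinuous and bounded below on $D_0$, and $\phi(x_0)=0$. The point $z$ given by Theorem 1.3 satisfies (i).

Suppose that $f(z,x)+\varepsilon\alpha_\lambda p_\lambda(x-z)e\le_C0$ for all $\lambda$. Then $\varepsilon p_S(x-z)\le-\xi(f(z,x))$, so $x\in D_0$. By (A2), $\phi(x)+\varepsilon p_S(x-z)\le\phi(z)$, whence $x=z$. This proves (ii).

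Conversely, let $B$ be a closed disc with $E_B$ incomplete. Choose distinct $x_k\in E_B$, with no limit in $E_B$, such that $p_B(x_{k+1}-x_k)\le2^{-k-1}$. No subsequence converges in $E$, since its limit would lie in $x_k+2^{-k}B$ for every $k$. So every subset of $D=\{x_k\}$ is locally closed. Take $Y=\mathbb R$, $e=\varepsilon=1$ and $f(x_k,x_l)=2^{-l}-2^{-k}$, and choose $\alpha_\lambda$ with $\alpha_\lambda p_\lambda\le1$ on $B$. For $z=x_k$, condition (ii) fails at $x=x_{k+1}$. □

For the rest of this section, $E=\operatorname{ind}E_n$ is an (LB)-space. We regard $E$ as a subspace of the algebraic dual $E'^*$ of $E'$. The completion $\widehat E$ consists of the elements of $E'^*$ that can be approximated by elements of $E$ uniformly on each equicontinuous set. It carries the topology of uniform convergence on these sets, and its elements are $\sigma(E',E)$-continuous on them. Define
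$$j_n:E_n''\to E'^*,\quad (j_nz)(u)=z(u|_{E_n}),\qquad K_n=j_n(B_n''),\qquad G=\bigcup_nj_n(E_n'').$$
The sets $K_n$ are increasing, absolutely convex and $\sigma(E'^*,E')$-compact.

**Theorem 2.2.** *Suppose that $E$ is locally complete. Then $M_n=j_n^{-1}(E)$ is closed in $E_n''$. The spaces $Q_n=E_n''/M_n$ are quotients of $R(E_n)$ and form a chain with union $G/E$. Moreover, $\widehat E\subset G$ and*
$$\widehat E/E=\text{the closure of }\{0\}\text{ in }\operatorname{ind}Q_n.\tag{2.1}$$
*In particular, $E$ is complete if and only if $\operatorname{ind}Q_n$ is Hausdorff.*

*Proof.* The set $K_n\cap E$ is weakly bounded, hence a disc. If $z_k\in M_n$ and $z_k\to z$ in norm, then $(j_nz_k)$ is Cauchy with respect to this disc. Its limit in $E$ must be $j_nz$, so $M_n$ is closed. Clearly $E_n\subset M_n$. Identifying $Q_n$ with the image of $j_n(E_n'')$ in $G/E$, we obtain a chain.

The image of $K_n$ lies between the open and closed unit balls of $Q_n$. It therefore suffices to prove that $z\in E'^*$ belongs to $\widehat E$ if and only if
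$$z\in E+\bigcup_N\sum_{n\le N}\varepsilon_nK_n\quad\text{for every positive sequence }\varepsilon.\tag{2.2}$$

Assume (2.2). Given an equicontinuous set $H$ and $\delta>0$, choose $\varepsilon$ with
$$\varepsilon_n\sup_{u\in H}\|u|_{E_n}\|\le2^{-n}\delta.\tag{2.3}$$
Then (2.2) gives $x\in E$ with $|z-x|\le\delta$ on $H$. Thus $z\in\widehat E$.

Conversely, let $z\in\widehat E$ and fix $\varepsilon$. Choose $x\in E$ such that $y=z-x$ satisfies $|y|\le1/2$ on the polar $U_\varepsilon^\circ$. Suppose that $y$ belongs to none of the compact sets $\sum_{n\le N}\varepsilon_nK_n$. Separation gives $u_N\in E'$ with
$$|u_N|\le1\ \text{ on }\sum_{n\le N}\varepsilon_nK_n,\qquad y(u_N)>1.$$
The sequence $(u_N)$ is uniformly bounded on each $B_n$, so it is equicontinuous. Let $u$ be a $\sigma(E',E)$-cluster point. Then $u\in U_\varepsilon^\circ$, while continuity of $y$ on equicontinuous sets gives $y(u)\ge1$. This contradiction proves (2.2). □

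**Lemma 2.3.** *The inductive limit of a chain $(Q_n)$ of quasi-reflexive spaces is Hausdorff.*

*Proof.* For $m\ge n$, let $I_{n,m}:Q_n''\to Q_m''$ be the second adjoint of the inclusion. Its kernel meets $Q_n$ only in $0$, so it has dimension at most $\dim R(Q_n)$. These kernels increase with $m$. Hence one of them, say $\ker I_{n,m(n)}$, contains all the others.

Let $q\ne0$. After dropping finitely many steps, we may assume that $q\in Q_1$. We choose $\varepsilon_n>0$ recursively so that the weak\* compact sets $C_n=\sum_{i\le n}\varepsilon_iI_{i,n}(B_{Q_i''})$ satisfy
$$q\notin I_{n,m}(C_n)\quad\text{for all }m\ge n.\tag{2.4}$$

At stage $n$, the norm closed set $I_{n-1,m(n)}(C_{n-1})$ misses $q$; for $n=1$, read $\{0\}$ for this set. Take $\varepsilon_n$ smaller than its distance from $q$. Then $q\notin I_{n,m(n)}(C_n)$, that is, $C_n-q$ misses $\ker I_{n,m(n)}$. It therefore misses every $\ker I_{n,m}$, which is (2.4).

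In particular, $q\notin\sum_{i\le n}\varepsilon_iB_{Q_i}$ for every $n$. So $q$ lies outside a zero neighborhood. □

**Theorem 2.4.** *Let $E=\operatorname{ind}E_n$ be an (LB)-space such that every $E_n''/E_n$ is quasi-reflexive. If $E$ has the Ekeland property, or equivalently is locally complete, then $E$ is complete.*

*Proof.* The spaces $Q_n$ of Theorem 2.2 are quasi-reflexive by Lemma 1.2(i). Apply Lemma 2.3 and (2.1). □

*Example 2.5.* Let $J$ be James's space, so that $\dim R(J)=1$. Theorem 2.4 applies when the steps are quotients of $\ell_2(J)$, because $R(\ell_2(J))=\ell_2$. By Lindenstrauss [14], every separable Banach space is isomorphic to $R(X)$ for some $X$ with separable bidual. The theorem also applies to steps that are quotients of such an $X$ with $R(X)\cong J$. In both cases the inclusions between the steps are arbitrary.

## 3. Tauberian Chains and Failure of Sequential Completeness

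An operator $T$ is *Tauberian* if $R(T)$ is injective [15]. We call a chain Tauberian if all its inclusions are. For such chains local completeness is automatic, and the auxiliary chain of Theorem 2.2 is explicit.

**Theorem 3.1.** *Let $(E_n)$ be a Tauberian chain and $E=\operatorname{ind}E_n$. Then*

- (i) *$E$ is a locally complete (LB)-space, each $j_n$ is injective, and $Q_n=R(E_n)$;*
- (ii) *every point of $\widehat E$ is the limit of a sequence in $E$.*

*Proof.* (i) Each inclusion $T$ has $T$ and $R(T)$ injective, so $T''$ is injective. Hence the restriction maps $E_{m+1}'\to E_m'$ have dense range.

We use the Mittag-Leffler argument. Given $u_n\in E_n'$ and $\delta>0$, choose successively $u_{m+1}\in E_{m+1}'$, for $m\ge n$, with $\|u_{m+1}|_{E_m}-u_m\|\le2^{-m}\delta$. The $u_m$ converge in norm on each step to some $u\in E'$, and $\|u|_{E_n}-u_n\|\le\delta$. Thus the restrictions of elements of $E'$ are dense in $E_n'$. It follows that $E$ is Hausdorff and that $j_n$ is injective.

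If $j_nz\in E_m$ with $m\ge n$, injectivity of $j_m$ shows that the image of $z$ in $E_m''$ lies in $E_m$. The chain is Tauberian, so $z\in E_n$. Hence $M_n=E_n$, and $B_n=K_n\cap E$ is closed in $E$.

Suppose that a bounded set were contained in no $nB_n$. We could then find points $x_n$ in it and $u_n\in E'$ with $|u_n|\le1$ on $B_n$ and $u_n(x_n)>n$. This is impossible, because $(u_n)$ is equicontinuous. So $E$ is locally complete.

(ii) Identify $E_n''$ with $j_n(E_n'')$. Let $z\in\widehat E$, say $z\in E_p''$. Call a finite tuple $r=(r_1,\dots,r_N)$ of positive rationals *admissible* if
$$z=x^r+\sum_{i\le N}y_i^r\quad\text{for some }x^r\in E,\ y_i^r\in r_iK_i.\tag{3.1}$$
For each admissible $r$, fix one such decomposition and an index $m(r)\ge\max(N,p)$ with $x^r\in E_{m(r)}$. Then (3.1) holds in $E_{m(r)}''$. Enumerate the admissible tuples, and let $F_k$ consist of the first $k$.

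In the Banach space $\prod_{r\in F_k}E_{m(r)}$, consider the convex set of all vectors
$$\Big(x-x^r-\sum_iv_i^r\Big)_{r\in F_k},\qquad x\in E_p,\quad v_i^r\in r_iB_i.$$
By (3.1) and Goldstine's theorem, its weak closure contains $0$. Hence so does its norm closure. We obtain $x_k\in E_p$ such that
$$x_k-z\in2\sum_ir_iK_i+k^{-1}B_{m(r)}\quad\text{for all }r\in F_k.\tag{3.2}$$

Given an equicontinuous set $H$ and $\delta>0$, choose positive rationals $\varepsilon_n$ satisfying (2.3). By (2.2), some initial segment of $\varepsilon$ is admissible. Then (3.2) gives $\limsup_k\sup_H|x_k-z|\le2\delta$. Thus $x_k\to z$. □

We shall construct a Tauberian chain for which $\operatorname{ind}R(E_n)$ has the indiscrete topology. Fix a map $\nu:\mathbb N\to\mathbb N=\{1,2,\dots\}$ that takes every value infinitely often and satisfies $\nu(t)\le t$. To our knowledge the next lemma is due to Valdivia [16]; we give a proof.

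**Lemma 3.2.** *Let $V''$ be separable and let $N$ be a closed subspace of $R(V)$. Then $N=\ker R(\pi_L)$ for some closed subspace $L\subset V$.*

*Proof.* Let $M\subset V''$ be the preimage of $N$. Choose dense sequences $(z_j)$ in $M$, $(g_j)$ in $V'$ and $(w_j)$ in $V''$. Choose also $\varphi_j\in V'''$ with $M=\bigcap_j\ker\varphi_j$. By Helly's lemma we can choose alternately $x_t\in V$ and $f_t\in V'$ such that

- $\|x_t\|\le2\|z_{\nu(t)}\|$, and $x_t$ agrees with $z_{\nu(t)}$ on $f_s$ for $s<t$ and on $g_s$ for $s\le t$;
- $\|f_t\|\le2\|\varphi_{\nu(t)}\|$, and $f_t$ agrees with $\varphi_{\nu(t)}$ on $x_s,z_s,w_s$ for $s\le t$.

In particular, $f_t$ annihilates $x_s$ and $z_s$ for $s\le t$. Along the indices with $\nu(t)=j$, we have $x_t\to z_j$ and $f_t\to\varphi_j$ in the respective weak\* topologies. Put $L=\bigcap_t\ker f_t$.

An element of $L^{\perp\perp}$ annihilates every $f_t$, hence every $\varphi_j$. So $V+L^{\perp\perp}\subset M$.

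Conversely, if $\nu(t)=j$, then $f_s(x_t)=z_j(f_s)$ for all $s$. For $s<t$ this holds by construction, and for $s\ge t$ both sides vanish. Thus $x_t-x_{t_0}\in L$ whenever $\nu(t)=\nu(t_0)=j$. Passing to the limit gives $z_j-x_{t_0}\in L^{\perp\perp}$. Lemma 1.2(iii) now yields $V+L^{\perp\perp}=M$, as required. □

The next lemma is where failure of quasi-reflexivity is used. It is in the spirit of the construction of total nonnorming subspaces by Davis and Lindenstrauss [17].

**Lemma 3.3.** *Let $A:Z_0\to Z$ be an operator between Banach spaces, with $Z$ separable and $R(A)$ of infinite rank, and let $y\in Z$. Then there are a sequence $(b_t)$ in the unit ball of $Z_0$, a closed subspace $N\subset Z$, and nonzero functionals $h_i\in Z'$, $i\in\mathbb N$, separating the points of $Z$, such that*

- (i) *$Ab_t-y\in N$ for all $t$;*
- (ii) *$h_i(Ab_t-y)=0$ for $i\le t$;*
- (iii) *$R(\pi_NA)$ has infinite rank.*

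*Proof.* Choose $z_0,z_1,\ldots\in Z_0''$, with $\|z_0\|\le1/2$, such that the vectors $\zeta_j=A''z_j$ are linearly independent modulo $Z$. Put $\eta=\zeta_0-y$. Since $\eta\notin Z$, the hyperplane $\ker\eta\subset Z'$ separates the points of $Z$. By separability, so does some sequence $(h_i)$ of its nonzero elements.

For $j\ge1$, choose $\psi_j\in Z'''$ that vanishes on $Z$ and on $\zeta_0,\dots,\zeta_{j-1}$, with $\psi_j(\zeta_j)=1$. Let $(v_s)$ be dense in $Z$. By Helly's lemma, choose alternately $b_t\in Z_0$ and $f_t\in Z'$ such that

- $\|b_t\|\le1$, and $b_t$ agrees with $z_0$ on $A'f_s$ for $s<t$ and on $A'h_i$ for $i\le t$;
- $\|f_t\|\le2\|\psi_{\nu(t)}\|$, and $f_t$ agrees with $\psi_{\nu(t)}$ on $y$, on $\zeta_0,\dots,\zeta_{\nu(t)}$, and on $Ab_s$ and $v_s$ for $s\le t$.

Put $N=\bigcap_s\ker f_s$. For $s<t$ we have $f_s(Ab_t-y)=\eta(f_s)=0$. For $s\ge t$, the functional $f_s$ annihilates both $Ab_t$ and $y$. This proves (i). Likewise $h_i(Ab_t-y)=\eta(h_i)=0$ for $i\le t$, which is (ii).

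Suppose that $\sum_{j=1}^k a_j\zeta_j\in x+N^{\perp\perp}$ with $x\in Z$. For $\nu(t)=k$, evaluation at $f_t\in N^\perp$ gives $a_k=f_t(x)$. These $f_t$ are bounded and eventually vanish at each $v_s$, so $a_k=0$. Hence $\zeta_1,\zeta_2,\dots$ are independent modulo $Z+N^{\perp\perp}$. By Lemma 1.2(iii), this proves (iii). □

**Lemma 3.4.** *Let $S:X\to V$ be an operator between Banach spaces, with $V''$ separable and $R(R(S))$ of infinite rank, and let $y\in R(V)$. Then there are a Banach space $\widetilde V$ and an injective Tauberian contraction $T:V\to\widetilde V$ such that*

- (i) *$\widetilde V$ is a quotient of $\ell_2(V)$, and also of $V\times W$ for some $W$ with $R(W)$ reflexive;*
- (ii) *$R(R(TS))$ has infinite rank;*
- (iii) *$R(T)y$ belongs to the closure of $R(TS)(B_{R(X)})$.*

*Proof.* Apply Lemma 3.3 to $A=R(S)$ and $y$. By Lemma 3.2 there are closed subspaces $L,L_i\subset V$ with
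$$\ker R(\pi_L)=N,\qquad\ker R(\pi_{L_i})=\ker h_i.$$
Since $V$ is separable, there are closed hyperplanes $H_i\subset V$ with $\bigcap_iH_i=\{0\}$. Let $W$ be the $\ell_2$-sum of all the spaces $V/L_i$ and $V/H_i$. Put $\widetilde V=(V/L)\oplus_2W$ and
$$Tv=\tfrac12\big(\pi_Lv,\ (2^{-i}\pi_{L_i}v)_i,\ (2^{-i}\pi_{H_i}v)_i\big).\tag{3.3}$$
This is an injective contraction. Each $R(V/L_i)$ is one-dimensional and each $R(V/H_i)$ is zero. So $R(W)=\ell_2$, and (i) follows.

By Lemma 1.2(ii), $R(T)$ has the components $\frac12R(\pi_L)$ and $2^{-i-1}R(\pi_{L_i})$. It is injective because the $h_i$ separate points.

The map $R(\pi_L)$ is onto with kernel $N$, so it equals $\pi_N$ followed by an isomorphism. Projecting onto the first component and using Lemma 3.3(iii), we get (ii).

Finally, the vectors $Ab_t-y$ are bounded, and $Ab_t-y$ is annihilated by $R(\pi_L)$ and by $R(\pi_{L_i})$ for $i\le t$. Hence $R(T)(Ab_t-y)\to0$, which gives (iii). □

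**Theorem 3.5.** *Let $X$ be a Banach space with $X''$ separable and $X''/X$ not quasi-reflexive. There is an (LB)-space $E=\operatorname{ind}E_n$ with $E_1=X$ such that*

- (i) *each $E_n$ is a quotient of $\ell_2(X)$, and also of $X\times W_n$ for some $W_n$ with $R(W_n)$ reflexive;*
- (ii) *$E$ has the Ekeland property;*
- (iii) *$\widehat E=\bigcup_nE_n''\ne E$;*
- (iv) *no Hausdorff vector topology on $E$ in which all the balls $B_n$ are bounded is sequentially complete.*

*Proof.* Fix a surjection $n\mapsto(m(n),k(n))$ from $\mathbb N$ onto $\mathbb N^2$ with $m(n)\le n$. We construct a Tauberian chain, with separable biduals, for which the inclusions $S_n:X\to E_n$ have $R(R(S_n))$ of infinite rank. The hypothesis allows us to start with $E_1=X$.

Once $E_n$ has been constructed, fix a dense sequence $(d_{n,k})_k$ in $R(E_n)$. Apply Lemma 3.4 with $S=S_n$, taking for $y$ the image of $d_{m(n),k(n)}$ in $R(E_n)$. Put $E_{n+1}=\widetilde V$ and regard $T$ as the inclusion. Statement (i) follows inductively from Lemma 3.4(i), since $\ell_2(\ell_2(X))\cong\ell_2(X)$. In particular, $E_{n+1}''$ is separable and the construction continues. Statement (ii) follows from Theorems 3.1 and 2.1.

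Let $Q=\operatorname{ind}R(E_n)$. By Lemma 3.4(iii), the closure of $B_{R(X)}$ in $Q$ contains every $d_{m,k}$. It is therefore all of $Q$. Every closed zero neighborhood contains a positive multiple of $B_{R(X)}$, so it equals $Q$. Thus $Q$ is indiscrete. Also $Q\neq\{0\}$, since it contains $R(X)$. Theorems 2.2 and 3.1 give $\widehat E/E=Q$, and hence (iii).

Suppose that $\tau$ is a sequentially complete topology as in (iv). The inclusions $E_n\to(E,\tau)$ are continuous, so $\tau$ is coarser than the inductive topology. The identity therefore extends to a continuous linear map $P$ from $\widehat E$ into the completion of $(E,\tau)$. By Theorem 3.1(ii) and sequential completeness, $P(\widehat E)\subset E$.

Each $j_n:E_n''\to\widehat E$ is continuous, because $K_n$ is uniformly bounded on equicontinuous sets. Hence $Pj_n:E_n''\to(E,\tau)$ is continuous. Since $\tau$ is Hausdorff, $Pj_n$ has closed graph as a map into the (LB)-space $E$. It is then continuous into $E$, by Theorem 1.4.

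The map $\mathrm{id}-P:\widehat E\to\widehat E$ vanishes on $E$. The induced map $Q\to\widehat E$ is continuous on each step $R(E_n)$, and hence on $Q$. Since $Q$ is indiscrete and $\widehat E$ is Hausdorff, this map is zero. Thus $\widehat E=P(\widehat E)=E$, contrary to (iii). □

*Example 3.6.* Take $X$ with separable bidual and $R(X)\cong J$. Theorem 3.5 applies to $\ell_2(X)$, because $R(R(\ell_2(X)))\cong\ell_2$. The decomposition $X'''\cong X'\oplus R(X)'$ shows that all higher duals of $X$ are separable, and this property passes to quotients of $\ell_2(X)$. So conclusions (ii)–(iv) can hold even when every dual of every step is separable. Such steps contain neither $\ell_1$ nor $c_0$.

## 4. Equivalences

We now combine Theorems 2.4 and 3.5. By Theorem 2.1, "with the Ekeland property" may be replaced below by "that is locally complete".

**Theorem 4.1.** *Let $X$ be a Banach space with separable bidual. Let $\mathcal E$ be the class of (LB)-spaces defined by chains of quotients of $\ell_2(X)$. The following are equivalent:*

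- (a) *$X''/X$ is reflexive;*
- (b) *every member of $\mathcal E$ with the Ekeland property is complete;*
- (c) *every member of $\mathcal E$ with the Ekeland property is sequentially complete;*
- (d) *every member of $\mathcal E$ with the Ekeland property carries a sequentially complete Hausdorff vector topology with the same bounded sets.*

*Proof.* (1) (a) ⇒ (b). If $V$ is a quotient of $\ell_2(X)$, then $R(V)$ is a quotient of the reflexive space $\ell_2(R(X))$. Apply Theorem 2.4.

(2) The implications (b) ⇒ (c) ⇒ (d) are immediate.

(3) (d) ⇒ (a). If $R(X)$ is not reflexive, then $R(R(\ell_2(X)))=\ell_2(R(R(X)))$ is infinite-dimensional. So Theorem 3.5 applies to $\ell_2(X)$, whose bidual is separable. The resulting space belongs to $\mathcal E$ and violates (d). □

If $\ell_2$-sums of $X$ are not admitted, the dividing line is exactly the hypothesis of Theorem 2.4.

**Theorem 4.2.** *Let $X$ be a Banach space with separable bidual. Let $\mathcal E$ be the class of (LB)-spaces defined by chains in which each $E_n$ is a quotient of $X\times W_n$ for some Banach space $W_n$ with $W_n''/W_n$ reflexive. Then each of* (b), (c) *and* (d) *is equivalent to quasi-reflexivity of $X''/X$.*

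*Proof.* If $R(X)$ is quasi-reflexive, so is every quotient of $R(X)\times R(W_n)$. Theorem 2.4 gives (b), and hence (c) and (d). If $R(X)$ is not quasi-reflexive, Theorem 3.5 shows that (d) fails. □

*Remark 4.3.* (a) In the spaces of Theorem 3.5 every locally closed set is locally complete. So the completeness assumptions of Qiu's drop theorem [5] and of the variational principles in [7] are always met there. Yet no Hausdorff vector topology with the same bounded sets makes the space sequentially complete, as assumed in [4].

(b) Theorems 2.2, 2.4 and 3.1 need no separability. The construction in Theorem 3.5 uses separability of $X''$ through Lemmas 3.2 and 3.3. We do not claim the equivalences of this section when $X''$ is nonseparable.
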